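# HOW SOON CAN AN OPTIMAL POLICY BE STATIONARY IN CONSTRAINED DISCOUNTED DYNAMIC PROGRAMMING?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discounted Markov Decision Processes with $M$ constraints, under the assumptions of Feinberg and Shwartz (1996). They proved that a feasible problem has an optimal strong $(M,N)$-policy for some finite $N$. Such a policy is nonrandomized and stationary from epoch $N$ onward, and randomization and nonstationarity each add at most $M$ actions. Their proof gives no bound on $N$.

We find the exact worst-case value of $N$. For $S$ states and discount factor $\beta$, it is the least $N$ such that
$$\sum_{k=0}^{S-1}\binom Nk(1-\beta)^k\beta^{N-k}\le\frac1{M+1}.$$
This value suffices for all transition probabilities, rewards, and constraint levels. It cannot be reduced for any $S$, $M$, and $\beta$, even if arbitrary history-dependent decisions are allowed before epoch $N$.

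The upper bound follows from an explicit bound that holds for every countable model. For countable models we also show that, if visits to each state are counted in place of epochs, the exact worst-case value is $\lceil\log(M+1)/\log(1/\beta)\rceil$. For finite models, four linear programs produce an optimal strong $(M,N)$-policy in time polynomial in the input length and $1/(1-\beta)$.

AMS subject classification: Primary: 90C40.
Key words: Discounted Markov decision processes, constraints, ultimately stationary policies, occupation measures.

## 1. Introduction.

We study discrete time Markov Decision Processes (MDPs) in which one expected total discounted reward is maximized while $M$ others are kept above given levels. The state space is countable and the action sets are compact. Optimal policies for such problems may have to randomize. We ask how soon an optimal policy can settle down to a single nonrandomized stationary rule.

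Feinberg and Shwartz (1995) introduced $(M,N)$-policies for finite models with weighted discounted criteria. These policies are nonrandomized and stationary from epoch $N$ onward, and randomization adds at most $M$ actions before that epoch. Theorem 2.1 in Feinberg and Shwartz (1996) states that a feasible countable discounted problem has (i) an optimal $M$-randomized stationary policy and (ii) an optimal strong $(M,N)$-policy for some $N<\infty$. Section 2 gives the definitions.

Statement (i) and its counterpart for mixtures have been developed in several directions. Finite mixtures of stationary policies were studied by Feinberg and Rothblum (2012), Feinberg, Jaśkiewicz, and Nowak (2020), Piunovskiy and Zhang (2024), and Dufour and Prieto-Rumeau (2025). Feinberg and Piunovskiy (2019) removed randomization in atomless models. López-Caro, Jonsson, and Calvo-Fullana (2026) obtained optimal Markov policies with at most $M$ additional actions in nonstationary Borel models. These results concern the amount of randomization, and not the epoch at which a policy becomes stationary.

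Less is known about statement (ii). Its original proof places the optimal performance vector in the relative interior of a polytope, and then approximates the vertices closely enough. The resulting $N$ depends on the distance from this vector to the boundary of the polytope. The algorithm of Feinberg and Shwartz (1996) fixes a stationary tail policy and increases $N$ until the optimal value is reached. Iyer and Hemachandra (2010) improved this algorithm by means of sensitivity analysis. We know of no earlier bound on $N$ in terms of the size of the model.

Theorem 2.1 below gives such a bound and shows that it is exact for every number of states $S$, number of constraints $M$, and discount factor $\beta$. For $\beta\ge1/2$ it has order $(S+\log(M+1))/(1-\beta)$. The main difficulty is the choice of the tail, since an arbitrary choice admits no bound even when $S=M=1$; see Example 2.4. We obtain the tail from an auxiliary unconstrained MDP. Its cost function is determined by a center of a polytope of dimension at most $M$.

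Section 2 contains the model and the main results. Section 3 presents two lemmas, on convex sets and on finite Markov chains. Theorem 2.1 is proved in Section 4. Section 5 treats policies that count visits, for which the number of states drops out of the bound. Section 6 describes the algorithm.

## 2. Problem Formulation and Main Results.

Let $\mathbb N_0=\{0,1,\ldots\}$ and $M\in\mathbb N_0$. The MDP has a countable state space $\mathbf X$, a metric action space $\mathbf A$, nonempty sets $\mathbf A(y)$ of available actions, transition probabilities $p(z|y,a)$, rewards $r_m(y,a)$, $m=0,\ldots,M$, and a discount factor $\beta\in(0,1)$. We keep the conditions of Feinberg and Shwartz (1996).

**Assumptions.** Each $\mathbf A(y)$ is compact. Each $p(\cdot|y,a)$ is a probability distribution, and $p(z|y,a)$ is continuous in $a$. The rewards are upper semicontinuous in $a$ and have a common upper bound.

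Policies may be randomized and history dependent. The initial state $x$ is fixed. A policy $\pi$ defines a probability $\mathbb P^\pi_x$ and an expectation $\mathbb E^\pi_x$ on trajectories $x_0a_0x_1a_1\ldots$, and
$$V_m(x,\pi)=\mathbb E_x^\pi\sum_{n=0}^\infty\beta^nr_m(x_n,a_n),\qquad m=0,\ldots,M.\tag{2.1}$$
The problem is to
$$\text{maximize}\quad V_0(x,\pi)\tag{2.2}$$
$$\text{subject to}\quad V_m(x,\pi)\ge c_m,\qquad m=1,\ldots,M.\tag{2.3}$$

A *randomized Markov* policy $\sigma$ is given by distributions $\sigma_n(\cdot|y)$ on $\mathbf A(y)$. It is *randomized stationary* if they do not depend on $n$. A *stationary* policy is always nonrandomized: it is a mapping $\phi$ with $\phi(y)\in\mathbf A(y)$.

A *submodel* $B$ restricts the actions to nonempty compact sets $B(y)\subseteq\mathbf A(y)$. Its *index* is $\sum_y(|B(y)|-1)$. Let $\Phi^B$ be the set of its stationary policies and let $Y^B=\{y:|B(y)|>1\}$. Both sets are finite when the index is finite. A randomized stationary policy $\pi$ is *$m$-randomized* if it belongs to a submodel of index at most $m$. In this case we write $\mathbf A^\pi(y)=\{a:\pi(a|y)>0\}$.

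A randomized Markov policy $\sigma$ is a *strong $(m,N)$-policy* if

(a) it belongs to a submodel of index at most $m$,

(b) $\sum_{n=0}^\infty\sum_{y\in\mathbf X}\big(|\{a:\sigma_n(a|y)>0\}|-1\big)\le m$,

(c) there is a stationary policy $\phi$, called the *tail*, with $\sigma_n(\phi(y)|y)=1$ for all $y$ and all $n\ge N$.

We use Theorem 2.1(i) of Feinberg and Shwartz (1996): *if problem (2.2)–(2.3) is feasible, then it has an optimal $M$-randomized stationary policy.* We do not use part (ii) of that theorem.

Let $\varepsilon(S,N)$ be the probability of fewer than $S$ successes in $N$ independent trials with success probability $1-\beta$:
$$\varepsilon(S,N)=\sum_{k=0}^{S-1}\binom Nk(1-\beta)^k\beta^{N-k}=\sum_{n=N}^\infty\binom n{S-1}(1-\beta)^S\beta^{n-S+1}.\tag{2.4}$$
The term with index $n$ in the last sum is the probability that success number $S$ occurs at trial $n+1$. Define
$$N^*(S,M,\beta)=\min\Big\{N\in\mathbb N_0:\ \varepsilon(S,N)\le\frac1{M+1}\Big\}.\tag{2.5}$$

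For a submodel $B$ of finite index, let $N_m(B)$ be the least $N\in\mathbb N_0$ such that
$$\sum_{n=N}^\infty\beta^n\,\mathbb P^\psi_x(x_n=y)\le\frac1{m+1}\sum_{n=0}^\infty\beta^n\,\mathbb P^\psi_x(x_n=y),\qquad\psi\in\Phi^B,\ y\in Y^B.\tag{2.6}$$
Thus $N_m(B)$ is the largest of finitely many quantiles of discounted visit times. In particular, it is finite.

**Theorem 2.1.**

(i) *If $\pi$ is an optimal $M$-randomized stationary policy for problem (2.2)–(2.3), then there is an optimal strong $(M,N)$-policy with $N=N_M(\mathbf A^\pi)$.*

(ii) *If the problem is feasible and $|\mathbf X|=S<\infty$, then there is an optimal strong $(M,N)$-policy with $N=N^*(S,M,\beta)$.*

(iii) *For all $S\ge1$, $M\ge1$, and $\beta\in(0,1)$, there is a feasible problem with $S$ states, finite action sets, and $M$ constraints in which no optimal policy follows a stationary policy from epoch $N^*(S,M,\beta)-1$ onward.*

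Statement (i) applies to every feasible problem with countable $\mathbf X$. Statement (iii) covers all policies, with no restriction on randomization or memory. For $M=0$ we have $N^*=0$. For $M\ge1$ we show in the Appendix that, with natural logarithms,
$$\max\Big\{\frac S{2(1-\beta)},\ \frac{\log(M+1)}{\log(1/\beta)}\Big\}\le N^*(S,M,\beta)\le\Big\lceil\frac{2\,(S+\log(M+1))}{1-\beta}\Big\rceil.\tag{2.7}$$

A similar bound holds for infinite models whose transitions are mixtures of finitely many distributions.

**Corollary 2.2.** *Suppose that $p(z|y,a)=\sum_{j=1}^df(j|y,a)\mu_j(z)$, where $f(\cdot|y,a)$ and $\mu_j$ are probability distributions on $\{1,\ldots,d\}$ and on $\mathbf X$ respectively. If the problem is feasible, then there is an optimal strong $(M,N)$-policy with $N=N^*(d,M,\beta)+1$.*

By Theorem 2.1(iii) and (2.7), no bound in terms of $M$ and $\beta$ alone holds for all countable models. Such a bound does hold if each state has its own clock. Let $k_n=|\{t<n:x_t=x_n\}|$ be the number of earlier visits to the current state. A *counting policy* $\sigma$ selects $a_n$ according to a distribution $\sigma(\cdot|x_n,k_n)$. We call it a *strong $(m,N)$-counting policy* if (a)–(c) hold with $\sigma(\cdot|y,n)$ in place of $\sigma_n(\cdot|y)$.

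**Theorem 2.3.** *If problem (2.2)–(2.3) is feasible, then there is an optimal strong $(M,N)$-counting policy with*
$$N=N^*(1,M,\beta)=\Big\lceil\frac{\log(M+1)}{\log(1/\beta)}\Big\rceil$$
*which departs from its tail at most $M\lceil\log2/\log(1/\beta)\rceil$ times along any trajectory. For any $M\ge1$ and $\beta\in(0,1)$, no smaller $N$ suffices for all problems.*

**Example 2.4.** The following is the model of Example 2.2 in Feinberg and Shwartz (1996), with general $\beta$. There is one state, there are two actions $0$ and $1$, and $M=1$. Action $a$ earns $r_m=\mathbf 1\{a=m\}$. Let $c_1=\eta/(1-\beta)$, where $0<\eta<1$.

Since $V_0+V_1=1/(1-\beta)$, a policy is optimal if and only if $V_1=c_1$. Hence action $1$ can be the tail from epoch $N$ onward only if $\beta^N\le\eta$, and action $0$ only if $\beta^N\le1-\eta$. The algorithm of Feinberg and Shwartz (1996) permits either tail, and for each of them the required $N$ is unbounded in $\eta$. With the right tail, $\beta^N\le1/2$ always suffices.

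## 3. Centers of Polytopes and Discounted Visit Times.

This section states two auxiliary results which do not involve control. Their proofs are in the Appendix. For a finite set $I$ and $\theta,w\in\mathbb R^I$, let $\langle\theta,w\rangle=\sum_i\theta_iw_i$.

**Lemma 3.1.** *Let $I$ be a nonempty finite set, let $m\ge1$, and let $W$ be a linear subspace of $\mathbb R^I$ with $\dim W\le m$. There are probability vectors $\theta$ and $\theta^i$, $i\in I$, on $I$ such that*
$$(m+1)\langle\theta,w\rangle=w_i+m\langle\theta^i,w\rangle,\qquad w\in W,\ i\in I.\tag{3.1}$$
*For any such $\theta$, if $w\in W$, $\langle\theta,w\rangle\le0$, and $\min_iw_i\ge-1/m$, then $\max_iw_i\le1$.*

Lemma 3.1 is a form of the classical Minkowski–Radon theorem on centers of convex sets. Its derivation from Helly's theorem is also classical; see Danzer, Grünbaum, and Klee (1963). A related dimension bound appears in Schneider's (1975) measure of nonconvexity.

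**Lemma 3.2.** *Let $P$ be an $S\times S$ stochastic matrix. For all states $y,z$ and all $N\in\mathbb N_0$,*
$$\sum_{n=N}^\infty\beta^nP^n(y,z)\le\varepsilon(S,N)\sum_{n=0}^\infty\beta^nP^n(y,z).$$

This estimate is relative, so it does not deteriorate when $z$ is rarely visited. It is a discrete time relative of the comparison between phase-type and Erlang distributions in He, Horváth, Horváth, and Telek (2019). Our proof uses the standard loop-erasure formula for the Green function; see Chapter 9 in Lawler and Limic (2010).

## 4. Policies with a Stationary Tail.

In this section we prove Theorem 2.1. We show that the entire occupation measure of an $m$-randomized stationary policy can be reproduced, whether or not the policy is optimal.

Let $B$ be a submodel of finite index, and put
$$D=\{(y,a):y\in\mathbf X,\ a\in B(y)\},\qquad I=\{(y,a)\in D:y\in Y^B\}.$$
The set $I$ is finite. For a policy $\sigma$ in $B$ and a finite measure $\nu$ on $\mathbf X$, the occupation measure is
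$$Q^\sigma_\nu(y,a)=\sum_{z\in\mathbf X}\nu(z)\sum_{n=0}^\infty\beta^n\,\mathbb P^\sigma_z(x_n=y,a_n=a).$$
We write $Q^\sigma$ when $\nu$ is the unit mass $\delta_x$. Since the rewards are bounded above, $V_m(x,\sigma)$ is the integral of $r_m$ with respect to $Q^\sigma$. Therefore policies with equal occupation measures have equal values of all criteria.

For stationary $\psi$ and $\phi$, let $\sigma[\psi,N,\phi]$ be the policy that uses $\psi$ at epochs $n<N$ and $\phi$ at epochs $n\ge N$.

**Theorem 4.1.** *Let $\pi$ be an $m$-randomized stationary policy. There is a stationary policy $\phi$ in $\mathbf A^\pi$ such that, for every $N\ge N_m(\mathbf A^\pi)$,*

(i) *$Q^\pi$ is a convex combination of at most $m+1$ measures $Q^{\sigma[\psi,N,\phi]}$, where the $\psi$ are stationary policies in $\mathbf A^\pi$,*

(ii) *$Q^\pi=Q^\sigma$ for a strong $(m,N)$-policy $\sigma$ in $\mathbf A^\pi$ with tail $\phi$.*

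We begin with two lemmas of a standard kind; compare Borkar (1988), Ross (1989), and Section 5 in Feinberg and Shwartz (1996). We prove them in the form needed here.

For an absolutely summable function $R$ on $D$, put $R(y)=\sum_aR(y,a)$ and
$$LR(y)=R(y)-\beta\sum_{(z,a)\in D}p(y|z,a)R(z,a).$$
Conditioning on the preceding state and action gives $LQ^\sigma_\nu=\nu$ for every policy $\sigma$ in $B$. Among the absolutely summable functions, let
$$Z=\{R:LR=0\},\qquad K=\{R:R\ge0,\ LR=\delta_x\}.$$
For $\phi\in\Phi^B$, let $D_\phi=\{(y,a)\in D:a\ne\phi(y)\}$. The size of $D_\phi$ is the index of $B$.

**Lemma 4.2.**

(i) *If $R\in Z$ and $R(y,a)=\rho(a|y)R(y)$ on $D$ for a randomized stationary policy $\rho$ in $B$, then $R=0$.*

(ii) *If $\phi\in\Phi^B$ and $R\in Z$ vanishes on $D_\phi$, then $R=0$. Hence $\dim Z$ is at most the index of $B$, and $K$ is a finite-dimensional compact convex set.*

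(iii) *If $LR=\delta_x$ and $R\ge0$ on $I$, then $R\in K$.*

**Proof.** (i) The equation $LR=0$ gives $\sum_y|R(y)|\le\beta\sum_y|R(y)|$. So $R(y)=0$ for all $y$, and $R=0$.

(ii) The first claim is (i) with $\rho=\phi$, and the dimension bound follows. The set $K$ is closed and convex and lies in a translate of $Z$. It is bounded, because summing $LR=\delta_x$ over $\mathbf X$ shows that its elements have total mass $1/(1-\beta)$.

(iii) Let $R^-=\max\{-R,0\}$, which vanishes on $I$. If $(y,a)\in D\setminus I$, then $a$ is the only action at $y$, and $LR=\delta_x$ gives
$$R^-(y,a)\le\beta\sum_{(z,b)\in D}p(y|z,b)R^-(z,b).$$
Summation yields $\sum_DR^-\le\beta\sum_DR^-$. Thus $R^-=0$. ■

**Lemma 4.3.** *Let $K'$ be a nonempty subset of $K$ defined by $j\ge0$ linear equations. Every extreme point of $K'$ is the occupation measure of a $j$-randomized stationary policy in $B$. In particular, $K$ is the convex hull of $\{Q^\psi:\psi\in\Phi^B\}$.*

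**Proof.** Let $R$ be an extreme point of $K'$. Set $\rho(a|y)=R(y,a)/R(y)$ if $R(y)>0$, and let $\rho(\cdot|y)$ be a unit mass in $B(y)$ otherwise. Lemma 4.2(i), applied to $R-Q^\rho$, gives $R=Q^\rho$.

Choose a stationary policy $\psi$ in $\mathbf A^\rho$, and let $J=\{(y,a)\in D_\psi:\rho(a|y)>0\}$. Then $R>0$ on $J$, and we have to show that $|J|\le j$. For $(y,a)\in J$, define
$$C_{y,a}=\delta_{(y,a)}+Q^\psi_{\beta p(\cdot|y,a)}-Q^\psi_{\delta_y}.$$
Since $L\delta_{(y,a)}=\delta_y-\beta p(\cdot|y,a)$, these functions belong to $Z$. They are linearly independent, because $C_{y,a}$ coincides with $\delta_{(y,a)}$ on $J$.

We have $R(z')\ge\beta p(z'|z,b)R(z,b)$ for all $z'$ and all $(z,b)\in D$. Hence a pair in the support of $R$ leads only to states $z'$ with $R(z')>0$, and at such states $R(z',\psi(z'))>0$. It follows that each $C_{y,a}$ vanishes outside the support of $R$.

Suppose that $|J|>j$. Then some nonzero linear combination $C$ of the $C_{y,a}$ satisfies the homogeneous form of the $j$ equations. Since $I$ is finite, $R\pm\eta C\ge0$ on $I$ for small $\eta>0$. By Lemma 4.2(iii), $R\pm\eta C\in K'$, which contradicts the choice of $R$.

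The last claim follows from the case $j=0$, since $K$ is the convex hull of its extreme points. ■

**Proof of Theorem 4.1(i).** A state $y$ with $Q^\pi(y)=0$ is almost surely never visited. At such states, replace $\pi(\cdot|y)$ by a unit mass in $\mathbf A^\pi(y)$. This preserves $Q^\pi$ and does not increase $N_m(\mathbf A^\pi)$. If $\pi$ is now stationary, both parts of the theorem hold with $\phi=\pi$. Otherwise, set $B=\mathbf A^\pi$ and $Q=Q^\pi$. Then $m\ge1$, the set $I$ is nonempty, and $Q>0$ on $I$.

We first choose the tail. Let
$$W=\big\{(R(i)/Q(i))_{i\in I}:\ R\in Z\big\}.\tag{4.1}$$
By Lemma 4.2(ii), $\dim W\le m$. Take $\theta$ from Lemma 3.1 and define a bounded cost function on $D$ by
$$\kappa(i)=\theta_i/Q(i)\quad\text{for }i\in I,\qquad\kappa(i)=0\quad\text{for }i\in D\setminus I.\tag{4.2}$$
A discounted MDP with finite action sets and bounded costs has a stationary policy that is optimal for all initial states; see, for example, Theorem 4.2 in Feinberg and Shwartz (1996). Let $\phi\in\Phi^B$ be such a policy for $\kappa$. Then
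$$\sum_{i\in I}\kappa(i)Q^\phi_\nu(i)\le\sum_{i\in I}\kappa(i)Q^\psi_\nu(i)\qquad\text{for all }\psi\in\Phi^B\text{ and all finite measures }\nu.\tag{4.3}$$

Fix $N\ge N_m(B)$. For $\psi\in\Phi^B$, define
$$\nu^\psi(y)=\beta^N\,\mathbb P^\psi_x(x_N=y),\qquad U^\psi=Q^\psi_{\nu^\psi},\qquad T^\psi=Q^\phi_{\nu^\psi}.$$
Here $U^\psi$ is the part of $Q^\psi$ accumulated from epoch $N$ onward. A switch to $\phi$ replaces it with $T^\psi$, so
$$Q^{\sigma[\psi,N,\phi]}=Q^\psi-U^\psi+T^\psi.\tag{4.4}$$
For a probability vector $\lambda$ on $\Phi^B$, let $Q^\lambda$, $U^\lambda$, and $T^\lambda$ be the averages of $Q^\psi$, $U^\psi$, and $T^\psi$ with weights $\lambda$. Then
$$T^\lambda-U^\lambda\in Z,\qquad\sum_{i\in I}\kappa(i)\big(T^\lambda(i)-U^\lambda(i)\big)\le0,\qquad U^\lambda\le\frac{Q^\lambda}{m+1}\ \text{ on }I.\tag{4.5}$$
The first relation holds because $LT^\psi=LU^\psi=\nu^\psi$. The second follows from (4.3). The third follows from (2.6), since each $\psi$ uses one action at each state.

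Let
$$\Lambda=\{\lambda:\ Q^\lambda\le(1+1/m)\,Q\ \text{ on }I\}.$$
This set is nonempty, because $Q=Q^\lambda$ for some $\lambda$ by Lemma 4.3. We claim that for every $\lambda\in\Lambda$ there is $\lambda'\in\Lambda$ with
$$Q^{\lambda'}=Q+U^\lambda-T^\lambda.\tag{4.6}$$

To prove the claim, put $w_i=(T^\lambda(i)-U^\lambda(i))/Q(i)$ for $i\in I$. By (4.5), $w\in W$, $\langle\theta,w\rangle\le0$, and
$$w_i\ge-\frac{U^\lambda(i)}{Q(i)}\ge-\frac{1+1/m}{m+1}=-\frac1m.$$
Lemma 3.1 gives $w_i\le1$ for all $i\in I$. Let $R$ be the right-hand side of (4.6). Then $LR=\delta_x$ and
$$0\le R(i)=(1-w_i)Q(i)\le(1+1/m)Q(i),\qquad i\in I.$$
By Lemma 4.2(iii), $R\in K$. By Lemma 4.3, $R=Q^{\lambda'}$ for some $\lambda'$, and the last inequality shows that $\lambda'\in\Lambda$. The claim is proved.

We finish by averaging, as in the proof of the Markov–Kakutani fixed point theorem. Start from any $\lambda_0\in\Lambda$, and use (4.6) to obtain $\lambda_{k+1}\in\Lambda$ from $\lambda_k$. Then
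$$Q^{\lambda_k}-U^{\lambda_k}+T^{\lambda_k}=Q+Q^{\lambda_k}-Q^{\lambda_{k+1}}.$$
For $\bar\lambda_n=(\lambda_0+\cdots+\lambda_{n-1})/n$, this gives
$$Q^{\bar\lambda_n}-U^{\bar\lambda_n}+T^{\bar\lambda_n}=Q+\frac{Q^{\lambda_0}-Q^{\lambda_n}}n.$$
The last term tends to zero. Since $\Phi^B$ is finite, the sequence $\bar\lambda_n$ has a limit point $\lambda$, and $Q^\lambda-U^\lambda+T^\lambda=Q$. By (4.4), $Q$ is a convex combination of the measures $Q^{\sigma[\psi,N,\phi]}$. They lie in $K$, whose dimension is at most $m$. By Carathéodory's theorem, $m+1$ of them suffice. ■

**Proof of Theorem 4.1(ii).** We keep $B$, $Q$, and $\phi$, and add time to the state as in Lemma 4.20 of Feinberg and Shwartz (1996). The new MDP has states $(y,n)\in\mathbf X\times\{0,\ldots,N\}$ and initial state $(x,0)$. The action set at $(y,n)$ is $B(y)$ if $n<N$, and $\{\phi(y)\}$ if $n=N$. Action $a$ leads from $(y,n)$ to $(z,\min\{n+1,N\})$ with probability $p(z|y,a)$. This model has finite index. Let $\widetilde K$ be its set $K$, and for $R\in\widetilde K$ put
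$$\overline R(y,a)=\sum_{n=0}^NR((y,n),a),$$
where unavailable actions contribute zero.

Randomized stationary policies in the new model correspond to randomized Markov policies $\sigma$ in $B$ that use $\phi$ from epoch $N$ onward. If $R$ is the occupation measure of such a policy in the new model, then $\overline R=Q^\sigma$. By part (i) and the convexity of $\widetilde K$, the set
$$K'=\{R\in\widetilde K:\ \overline R=Q\text{ on }D_\phi\}\tag{4.7}$$
is nonempty. It is compact and convex, so it has an extreme point.

Since $|D_\phi|\le m$, Lemma 4.3 shows that this point is the occupation measure of an $m$-randomized stationary policy in the new model. The corresponding policy $\sigma$ satisfies (b) and (c). It satisfies (a) because it belongs to $B$. Finally, $Q^\sigma-Q$ belongs to $Z$ and vanishes on $D_\phi$. By Lemma 4.2(ii), $Q^\sigma=Q$. ■

**Proof of Theorem 2.1.** Statement (i) follows from Theorem 4.1(ii) with $m=M$.

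To prove (ii), take an optimal $M$-randomized stationary policy $\pi$. Apply Lemma 3.2 to the transition matrix of each stationary policy in $\mathbf A^\pi$. This gives $N_M(\mathbf A^\pi)\le N^*(S,M,\beta)$, and Theorem 4.1(ii) applies.

To prove (iii), let $\mathbf X=\{1,\ldots,S\}$, $x=1$, and $0<\eta<1$. At a state $y<S$ there is one action and all rewards are zero. The process moves from $y$ to $y+1$ with probability $\eta$, and otherwise stays at $y$. State $S$ is absorbing, $\mathbf A(S)=\{0,\ldots,M\}$, and $r_m(S,a)=\mathbf 1\{a=m\}$.

The probability $u_n$ of the event $\{x_n=S\}$ does not depend on the policy. Put $q=\sum_n\beta^nu_n$ and $c_1=\cdots=c_M=q/(M+1)$. Every policy has $\sum_{m=0}^MV_m=q$, and the uniform choice of actions at $S$ makes all $V_m$ equal. So the problem is feasible, and every optimal policy satisfies
$$V_m=\frac q{M+1},\qquad m=0,\ldots,M.\tag{4.8}$$

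The number $u_n$ is the probability of at least $S-1$ successes in $n$ trials with success probability $\eta$. Therefore $u_n/\eta^{S-1}\le\binom n{S-1}$, and $u_n/\eta^{S-1}\to\binom n{S-1}$ as $\eta\to0$. Let $N=N^*(S,M,\beta)-1$, which is nonnegative because $\varepsilon(S,0)=1$. By dominated convergence and (2.4),
$$\lim_{\eta\to0}\frac1q\sum_{n=N}^\infty\beta^nu_n=\varepsilon(S,N)>\frac1{M+1}.$$
Fix $\eta$ so small that $\sum_{n\ge N}\beta^nu_n>q/(M+1)$. If a policy follows a stationary policy $\phi$ from epoch $N$ onward, then $V_m>q/(M+1)$ for $m=\phi(S)$. By (4.8), it is not optimal. ■

**Proof of Corollary 2.2.** For a stationary policy $\psi$, define a $d\times d$ stochastic matrix by $P(j,l)=\sum_z\mu_j(z)f(l|z,\psi(z))$. Then
$$\mathbb P^\psi_x(x_{n+1}=y)=\sum_{j,l}f(j|x,\psi(x))\,P^n(j,l)\,\mu_l(y),\qquad n\in\mathbb N_0.$$
By Lemma 3.2,
$$\sum_{n=N+1}^\infty\beta^n\,\mathbb P^\psi_x(x_n=y)\le\varepsilon(d,N)\sum_{n=1}^\infty\beta^n\,\mathbb P^\psi_x(x_n=y).$$
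Hence $N_M(B)\le N^*(d,M,\beta)+1$ for every submodel $B$ of finite index. Apply Theorem 4.1(ii) to an optimal $M$-randomized stationary policy. ■

**Remark 4.4.** By Theorem 4.1(i) in Feinberg and Shwartz (1996), every Pareto optimal vector $(V_0,\ldots,V_M)$ is attained by an $M$-randomized stationary policy. So our upper bounds also apply to Pareto optimal policies. In a model with $S$ states, the single epoch $N^*(S,M,\beta)$ serves the whole Pareto set, although the tail may vary from point to point.

## 5. Optimality of Counting Policies.

In this section we prove Theorem 2.3. The policy constructed below uses the actions at each state in consecutive blocks of visits. Replacing randomization by a schedule is an old idea. See Ross (1989) and Altman and Shwartz (1993) for average rewards, and the switching strategies of Feinberg (2004) for continuous time.

**Theorem 5.1.** *Let $\pi$ be an $m$-randomized stationary policy. For each $y$, let $\phi(y)$ maximize $\pi(\cdot|y)$, and put*
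$$d(y)=|\mathbf A^\pi(y)|-1,\qquad n(y)=\Big\lceil\frac{\log(d(y)+1)}{\log(1/\beta)}\Big\rceil.$$
*There is a counting policy $\sigma$ in $\mathbf A^\pi$ such that $Q^\sigma=Q^\pi$ and, for every $y$,*

(i) *$\sigma(\phi(y)|y,k)=1$ for all $k\ge n(y)$,*

(ii) *$\sum_{k=0}^\infty\big(|\{a:\sigma(a|y,k)>0\}|-1\big)\le d(y)$.*

**Proof.** Let $B=\mathbf A^\pi$. There is no choice outside the finite set $Y=Y^B$, which we may assume to be nonempty. For $y\in Y$, list $B(y)$ as $b_0(y),\ldots,b_{d(y)}(y)$, with $\phi(y)$ last. Put $\alpha_j(y)=\sum_{l<j}\pi(b_l(y)|y)$. By the choice of $\phi$ and $n(y)$,
$$\alpha_1(y)\le\cdots\le\alpha_{d(y)}(y)\le1-\frac1{d(y)+1}\le1-\beta^{n(y)}.\tag{5.1}$$

Let $\Theta$ be the compact convex set of finite arrays $s=(s_j(y))$ such that
$$0\le s_1(y)\le\cdots\le s_{d(y)}(y)\le n(y),\qquad y\in Y.$$
Set $s_0(y)=0$ and $s_{d(y)+1}(y)=\infty$. Define a counting policy $\sigma^s$ by letting $\sigma^s(b_j(y)|y,k)$ be the length of $[k,k+1)\cap[s_j(y),s_{j+1}(y))$.

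Each $\sigma^s$ satisfies (i). It also satisfies (ii), since each additional action at $(y,k)$ requires one of the $d(y)$ thresholds to lie in $(k,k+1)$. It remains to choose $s$.

Let $\tau_0(y)<\tau_1(y)<\cdots$ be the epochs of the visits to $y$, where visits that do not occur are assigned the epoch $\infty$. Put
$$f_k(s,y)=\mathbb E_x^{\sigma^s}\beta^{\tau_k(y)},\qquad F_y(s,t)=\int_0^tf_{\lfloor v\rfloor}(s,y)\,dv,\quad0\le t\le\infty.$$
Then
$$Q^{\sigma^s}(y)=F_y(s,\infty),\qquad Q^{\sigma^s}(y,b_j(y))=F_y(s,s_{j+1}(y))-F_y(s,s_j(y)).\tag{5.2}$$
Since $\tau_{k+n}(y)\ge\tau_k(y)+n$, we have $f_{k+n}\le\beta^nf_k$. Summing over $k$ with $n=n(y)$ gives
$$F_y(s,n(y))\ge(1-\beta^{n(y)})F_y(s,\infty).\tag{5.3}$$

For all $y$ and $k$, the distributions $\sigma^s(\cdot|y,k)$ and $\sigma^{s'}(\cdot|y,k)$ are within total variation distance $\|s-s'\|_1$. Hence the laws of the first $n$ steps are within distance $n\|s-s'\|_1$. Because of discounting, each $f_k(\cdot,y)$ is continuous. Since $f_k\le\beta^k$, the function $F_y$ is continuous on $\Theta\times[0,\infty]$.

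Define
$$\Gamma(s)=\{s'\in\Theta:\ F_y(s,s'_j(y))=\alpha_j(y)F_y(s,\infty)\ \text{ for }y\in Y,\ 1\le j\le d(y)\}.$$
By (5.1) and (5.3), the equation $F_y(s,t)=\alpha_j(y)F_y(s,\infty)$ has a solution $t\in[0,n(y)]$. Its least solution is nondecreasing in $j$, so $\Gamma(s)$ is nonempty. The set $\Gamma(s)$ is convex because $F_y(s,\cdot)$ is monotone. The graph of $\Gamma$ is closed because $F_y$ is continuous. By the fixed point theorem of Kakutani (1941), there is $s\in\Gamma(s)$.

For $\sigma=\sigma^s$, formula (5.2) gives $Q^\sigma(y,a)=\pi(a|y)Q^\sigma(y)$ for $y\in Y$. The same equality is trivial for $y\notin Y$. Lemma 4.2(i), applied to $Q^\sigma-Q^\pi$, yields $Q^\sigma=Q^\pi$. ■

**Proof of Theorem 2.3.** Apply Theorem 5.1 to an optimal $M$-randomized stationary policy. We have $\sum_yd(y)\le M$, and therefore $n(y)\le N^*(1,M,\beta)$ for all $y$. So $\sigma$ is an optimal strong $(M,N)$-counting policy with the stated $N$.

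This policy departs from $\phi$ at most $\sum_yn(y)$ times. Since $d+1\le2^d$, we have $n(y)\le d(y)\lceil\log2/\log(1/\beta)\rceil$, which gives the stated bound.

In a model with one state, $k_n=n$. Hence Theorem 2.1(iii) with $S=1$ shows that $N$ cannot be reduced. ■

## 6. Computation of the Tail and of an Optimal Policy.

Let $\mathbf X$ and $\mathbf A$ be finite, let $S=|\mathbf X|$, and let the problem be feasible. The proofs in Section 4 give the following algorithm. It requires no search over $N$.

**Step 1.** Find an optimal $M$-randomized stationary policy $\pi$ and its occupation measure $Q$ by the usual linear program; see Kallenberg (1983) and Theorem 4.2 in Feinberg and Shwartz (1995). Make $\pi$ nonrandomized at the states with $Q(y)=0$. If $\pi$ is stationary, stop. Otherwise set $B=\mathbf A^\pi$.

**Step 2.** Compute a basis of the space $W$ in (4.1). Find probability vectors $\theta$ and $\theta^i$, $i\in I$, which satisfy (3.1) with $m=M$ for every vector of this basis.

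**Step 3.** Find a stationary policy $\phi$ in $B$ that minimizes the discounted cost (4.2) for all initial states.

**Step 4.** Set $N=N^*(S,M,\beta)$ and find a vertex $R$ of the polytope (4.7). For $n<N$, let $\sigma_n(\cdot|y)$ be proportional to $R((y,n),\cdot)$ if this vector is nonzero, and let it be any unit mass in $B(y)$ otherwise. Use $\phi$ at epochs $n\ge N$.

**Remark 6.1.** Step 2 is feasible by Lemma 3.1. The proof of Theorem 4.1 applies to any outputs of Steps 2 and 3, and $N\ge N_M(B)$ by Lemma 3.2. So the polytope in Step 4 is nonempty. By the proofs of Lemma 4.3 and Theorem 4.1(ii), $\sigma$ is an optimal strong $(M,N)$-policy.

**Remark 6.2.** Apart from linear algebra, each step solves one linear program. Step 2 has $|I|(|I|+1)$ variables, where $|I|\le2M$. Step 4 has at most $N(S+M)+S$ variables and at most $(N+1)S+M$ equations. For rational data, optimal vertices of such programs can be found in polynomial time; see Schrijver (1986). By (2.7), the total running time is polynomial in the input length and $1/(1-\beta)$.

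## APPENDIX

Here we prove the lemmas of Section 3 and inequalities (2.7).

**Proof of Lemma 3.1.** Let $\ell_i(w)=w_i$ be the coordinate functionals on $W$. Let $C$ be their convex hull in the dual space of $W$, which has dimension at most $m$. Consider the convex sets
$$C_i=\frac{\ell_i+mC}{m+1}\subseteq C,\qquad i\in I.$$
For any $i_0,\ldots,i_m\in I$, not necessarily distinct, the point $(\ell_{i_0}+\cdots+\ell_{i_m})/(m+1)$ belongs to each of $C_{i_0},\ldots,C_{i_m}$. By Helly's theorem, all the sets $C_i$ have a common point $\ell$.

Since $\ell\in C$, we have $\ell=\langle\theta,\cdot\rangle$ on $W$ for a probability vector $\theta$. The relations $\ell\in C_i$ give (3.1). If $\langle\theta,w\rangle\le0$ and $\min_jw_j\ge-1/m$, then (3.1) yields $w_i\le-m\langle\theta^i,w\rangle\le1$. ■

**Proof of Lemma 3.2.** Let $X=\{1,\ldots,S\}$ and $|s|<1$. For $E\subseteq X$, let $P_E$ be the principal submatrix of $P$ on $E$. Put $\Delta_E(s)=\det(\mathrm{Id}-sP_E)$, with $\Delta_\emptyset=1$, and
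$$G_E(y,z)=\sum_{n=0}^\infty s^nP_E^n(y,z).$$
By Cramer's rule, $G_E(y,y)=\Delta_{E\setminus\{y\}}(s)/\Delta_E(s)$. For $z\ne y$, splitting a path at its last visit to $y$ gives
$$G_E(y,z)=G_E(y,y)\sum_{y'\in E\setminus\{y\}}sP(y,y')\,G_{E\setminus\{y\}}(y',z).$$
Induction on $|E|$ now yields
$$\sum_{n=0}^\infty s^nP^n(y,z)=\sum_\gamma P(\gamma)F_\gamma(s),\qquad F_\gamma(s)=s^l\,\frac{\Delta_{X\setminus\gamma}(s)}{\Delta_X(s)}.\tag{A.1}$$
The sum is over the sequences $\gamma=(y_0,\ldots,y_l)$ of distinct states with $y_0=y$ and $y_l=z$. Here $P(\gamma)=\prod_{i<l}P(y_i,y_{i+1})$, and $0\le l\le S-1$.

Fix $\gamma$. The eigenvalues of $P_E$ have modulus at most one, so
$$\frac1{\Delta_E(s)}=\exp\sum_{k=1}^\infty\frac{s^k}k\operatorname{tr}P_E^k.$$
Put $b_k=\operatorname{tr}P^k-\operatorname{tr}P^k_{X\setminus\gamma}$. Then $0\le b_k\le S$, and
$$F_\gamma(s)=s^l\exp\sum_{k=1}^\infty\frac{b_ks^k}k.$$
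Define also
$$H_\gamma(s)=s^{S-1-l}\exp\sum_{k=1}^\infty\frac{(S-b_k)s^k}k.$$
Both functions are power series with nonnegative coefficients, and $F_\gamma(s)H_\gamma(s)=s^{S-1}(1-s)^{-S}$.

Let $\xi$ and $\xi'$ be independent $\mathbb N_0$-valued random variables with generating functions $F_\gamma(\beta s)/F_\gamma(\beta)$ and $H_\gamma(\beta s)/H_\gamma(\beta)$. Then $\xi+\xi'+1$ has generating function
$$\Big(\frac{(1-\beta)s}{1-\beta s}\Big)^S.$$
So it is distributed as the number of trials needed for $S$ successes, when the success probability is $1-\beta$. Therefore
$$\mathbb P(\xi\ge N)\le\mathbb P(\xi+\xi'+1>N)=\varepsilon(S,N).$$
In other words, the terms of degree at least $N$ contribute at most $\varepsilon(S,N)F_\gamma(\beta)$ to $F_\gamma(\beta)$. Multiply by $P(\gamma)$, sum over $\gamma$, and use (A.1). ■

**Proof of (2.7).** Let $\zeta$ be binomial with parameters $N$ and $1-\beta$, and let $\mu=N(1-\beta)$ be its mean.

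Suppose that $\varepsilon(S,N)\le1/(M+1)$, where $M\ge1$. Then $\beta^N=\mathbb P(\zeta=0)\le1/(M+1)$. By Markov's inequality, $1/2\le\mathbb P(\zeta\ge S)\le\mu/S$. These two inequalities give the lower bound.

If $\mu\ge2(S+\log(M+1))$, then Chernoff's bound gives
$$\varepsilon(S,N)\le\exp\Big(-\frac{(\mu-S)^2}{2\mu}\Big)\le\exp\Big(S-\frac\mu2\Big)\le\frac1{M+1}.$$
This proves the upper bound. ■
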